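# ON CONTINUOUS GRADIENT-TYPE METHODS FOR QUASI-VARIATIONAL INEQUALITIES BEYOND THE UNIQUENESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract*

We consider quasi-variational inequalities in $\mathbb R^n$ with a $\mu$-strongly monotone, $L$-Lipschitz operator, where the projection onto the feasible set varies at rate $\alpha$. For $\mu/L<\alpha<1$ there may be several solutions, and we show that convergence of the continuous gradient method with constant step then depends on the dimension. In the plane, every bounded trajectory converges to a solution for all $\alpha<1$ and all steps. In dimension three this holds for $\alpha<2\mu/L$, with step $2\mu/L^2$, if $L\ge3\mu$. The constant 2 is best possible as $L/\mu\to\infty$ for steps of size $O(1/L)$. From dimension four on, whenever $\mu/L<\alpha<1$, one uniquely solvable problem defeats the method for every step and almost every initial point. The results extend to the second-order method, with small inertia required for convergence.

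*Key words: continuous method, quasi-variational inequalities, convergence threshold, contraction of areas*

# O NEPREKIDNIM METODAMA GRADIJENTNOG TIPA ZA KVAZIVARIJACIONE NEJEDNAKOSTI IZNAD PRAGA JEDINSTVENOSTI

*Sažetak*

Pokazuje se da oblast konvergencije neprekidnog gradijentnog metoda sa konstantnim korakom zavisi od dimenzije prostora. Ograničene trajektorije konvergiraju u ravni za $\alpha<1$, a u dimenziji tri, uz pogodan korak i $L\ge3\mu$, za $\alpha<2\mu/L$. Od dimenzije četiri konvergencija može izostati čim je $\mu/L<\alpha<1$.

*Ključne riječi: neprekidni metod, kvazivarijacione nejednakosti, prag konvergencije*

## 1. INTRODUCTION

In a quasi-variational inequality the feasible set depends on the unknown, and strong monotonicity of the operator no longer makes the solution unique. Jaćimović and Mijajlović [4] proved convergence of first- and second-order continuous gradient methods when the feasible set varies slowly. The later analyses of these methods and their discretizations that we know, such as [1, 3, 7, 12], also impose conditions that force uniqueness, and then estimate the distance to the solution. We ask how far the same methods continue to converge after uniqueness is lost.

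Throughout, $n\ge2$ and $\pi_C$ is the Euclidean projection onto $C\subset\mathbb R^n$. The operator $F:\mathbb R^n\to\mathbb R^n$ satisfies, with $0<\mu\le L$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{1.1}$$

The sets $C(x)$ are nonempty, closed and convex, and

$$\|\pi_{C(x)}(z)-\pi_{C(y)}(z)\|\le\alpha\|x-y\|\qquad\forall\,x,y,z. \tag{1.2}$$

The problem is to find

$$x_*\in C(x_*)\quad\text{with}\quad\langle F(x_*),y-x_*\rangle\ge0\quad\forall\,y\in C(x_*). \tag{1.3}$$

We study the method of [4] with a constant step $\lambda>0$:

$$x'=f(x),\qquad f(x):=\pi_{C(x)}(x-\lambda F(x))-x,\qquad x(0)=x_0. \tag{1.4}$$

The field $f$ is Lipschitz, and its zeros are the solutions of (1.3). Our main results are as follows.

| Dimension | Every bounded trajectory converges if | There is a counterexample if |
|---|---|---|
| $n=2$ | $\alpha<1$, any $\lambda$ | $\alpha>1$, any $\lambda$ |
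| $n=3$, $L\ge3\mu$ | $\alpha<2\mu/L$, $\lambda=2\mu/L^2$ | $\alpha=\frac{(2+\varepsilon)\mu}{\sqrt{L^2-5\mu^2}}$, $\lambda<\frac{\varepsilon}{5\mu}$, $0<\varepsilon<3$ |
| $n\ge4$, $L>\mu$ | $\alpha<\mu/L$, $\lambda=\mu/L^2$ | $\alpha>\mu/L$, any $\lambda$ |

The middle row also holds in every dimension $n\ge3$ for problems with *one linear constraint*. By this we mean $C(x)=\{y:\langle e,y\rangle\in J(x)\}$, with a fixed unit vector $e$ and closed intervals $J(x)$.

The mechanism is that the flow can contract areas even when it does not contract distances. The use of area contraction goes back to Bendixson in the plane, and to Smith [10] and Li and Muldowney [5, 6] in higher dimensions. Their convergence theorems concern $C^1$ fields and rest on Pugh's closing lemma, whereas $f$ is only Lipschitz. We therefore prove a quantitative version that survives uniform limits (Lemma 2). It combines their spanning-surface argument with the idea of Besicovitch's inequality for quadrilaterals [2].

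## 2. CONVERGENCE OF THE CONTINUOUS GRADIENT METHOD

We first recall two known results.

**Theorem 1** (Nesterov and Scrimali [8]; Wachsmuth [11, Theorem 3.6]). *If $\alpha<\mu/L$, problem (1.3) has exactly one solution. If $\mu<L$ and $\alpha=\mu/L$, unique solvability can fail already in $\mathbb R^2$.*

**Theorem 2** ([4, Theorem 3], for a constant step). *If $\alpha+\sqrt{1-2\lambda\mu+\lambda^2L^2}<1$, every trajectory of (1.4) converges exponentially to the unique solution.*

Theorem 2 requires $\alpha<1-\sqrt{1-\mu^2/L^2}$, a bound of order $\mu^2/L^2$. To state our result, put

$$K=1+\alpha+\lambda L,\qquad a=\lambda\mu-\tfrac14(\alpha+\lambda L)^2,\qquad b=\min\{\lambda\mu,\,1-\alpha\},$$

$$\delta=\begin{cases}2b,& n=2,\\ a+b,& n=3,\\ 2a,& n\ge4.\end{cases}$$

For a problem with one linear constraint one may instead take $\delta=a+\lambda\mu$, in any dimension.

**Theorem 3.** *Assume (1.1), (1.2) and $\delta>0$. Then every trajectory of (1.4) either tends to infinity or converges to a solution $x_*$ of (1.3). In the latter case*

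$$\int_0^\infty\|f(x(t))\|^2dt\le\frac{8K^2}{\delta}\|x_0-x_*\|^2. \tag{2.1}$$

*If, in addition, $\alpha<1$ and some value of $C$ is bounded, then all trajectories converge. The condition $\delta>0$ holds in each of the following cases:*

*(a) $n=2$, $\alpha<1$, and $\lambda>0$ is arbitrary;*

*(b) $n=3$, $L\ge3\mu$, $\alpha<2\mu/L$, and $\lambda=2\mu/L^2$;*

*(c) there is one linear constraint, $\alpha<2\mu/L$, and $\lambda=2\mu/L^2$;*

*(d) $n\ge4$, $\alpha<\mu/L$, and $\lambda=\mu/L^2$.*

By (2.1), the least residual $\|f(x(s))\|$ over $0\le s\le t$ is $o(t^{-1/2})$. Case (d) is the easy one, since the flow then contracts distances. We include it to show that the counterexample for $n\ge4$ is sharp.

The proof uses smooth fields $g$ such that, at every point and for every orthonormal pair $\xi_1,\xi_2$,

$$\|Dg\|\le K,\qquad \langle Dg\,\xi_1,\xi_1\rangle+\langle Dg\,\xi_2,\xi_2\rangle\le-\delta. \tag{2.2}$$

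Note that (2.2) implies $\delta\le2K$.

**Lemma 1.** *Under (1.1) and (1.2), the field $f$ is a uniform limit of smooth fields satisfying (2.2).*

*Proof.* The map $\Pi(x,z)=\pi_{C(x)}(z)$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability put $E=D_x\Pi$, $P=D_z\Pi$ and $Q=I-P$. A projection onto a convex set is the nonexpansive gradient of a convex function, so $P$ is symmetric and $0\preceq P\preceq I$.

*Step 1: $E=QB$ for a matrix $B$ with $\|B\|\le\alpha$.* Let $w=\Pi(x,z)$, $\tilde w=\Pi(\tilde x,\tilde z)$, $u=z-w$ and $\tilde u=\tilde z-\tilde w$. For $t>0$ we have $\Pi(x,w+tu)=w$. Hence $p_t=\Pi(\tilde x,w+tu)$ satisfies $\|p_t-w\|\le\alpha\|x-\tilde x\|$. Monotonicity of the normal cone of $C(\tilde x)$ gives

$$\langle u+t^{-1}(w-p_t)-\tilde u,\;p_t-\tilde w\rangle\ge0.$$

Letting $t\to\infty$, we obtain

$$\langle u-\tilde u,w-\tilde w\rangle\ge-\alpha\|x-\tilde x\|\,\|u-\tilde u\|.$$

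Passing to difference quotients in a direction $(\xi,\zeta)$ yields

$$\langle Q\zeta-E\xi,\;P\zeta+E\xi\rangle\ge-\alpha\|\xi\|\,\|Q\zeta-E\xi\|. \tag{2.3}$$

Letting $\zeta$ range over $\ker Q$ shows that $E\xi\perp\ker Q$. Thus $E=QB$ for a matrix $B$ whose range lies in that of $Q$. Choose $\eta$ with $Q\eta=B\xi$ and put $\zeta=B\xi-t\eta$ in (2.3). This gives

$$-t\|B\xi\|^2+O(t^2)\ge-\alpha t\|\xi\|\,\|B\xi\|\qquad(t\downarrow0),$$

so $\|B\|\le\alpha$.

*Step 2: a trace estimate.* Let $A$ satisfy $\|A\|\le L$ and $\langle A\xi,\xi\rangle\ge\mu\|\xi\|^2$, and put

$$M=(I-P)(I-B)+\lambda PA. \tag{2.4}$$

We claim that $\langle M\xi_1,\xi_1\rangle+\langle M\xi_2,\xi_2\rangle\ge\delta$ for every orthonormal pair. This sum depends only on the plane $W$ spanned by the pair. For fixed $A$ and $B$ it is affine in $P$. Since $P$ is a convex combination of orthogonal projectors, we may assume that $P$ is one.

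For any unit vector $\xi$,

$$\begin{aligned}\langle M\xi,\xi\rangle&=\langle \xi-B\xi-\lambda A\xi,\,Q\xi\rangle+\lambda\langle A\xi,\xi\rangle\\&\ge\|Q\xi\|^2-(\alpha+\lambda L)\|Q\xi\|+\lambda\mu\ \ge\ a.\end{aligned}$$

Moreover, $\langle M\xi,\xi\rangle\ge\lambda\mu$ if $P\xi=\xi$, and $\langle M\xi,\xi\rangle\ge1-\alpha$ if $P\xi=0$. So a unit eigenvector of $P$ contributes at least $b$.

If $n=2$, the plane $W$ has an orthonormal basis of eigenvectors, and the sum is at least $2b$. If $n=3$, one eigenspace of $P$ has dimension at least two and meets $W$ nontrivially, so the sum is at least $a+b$. In every dimension it is at least $2a$.

With one linear constraint, $z-\Pi(x,z)$ is always parallel to $e$. Then only the projectors $I$ and $I-ee^T$ are needed. Choosing $\xi_1\in W$ orthogonal to $e$ gives the bound $\lambda\mu+a$.

*Step 3: smoothing.* Let $\Pi_\varepsilon$ and $F_\varepsilon$ be the standard mollifications of $\Pi$ on $\mathbb R^{2n}$ and of $F$ on $\mathbb R^n$. The smooth fields

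$$g_\varepsilon(x)=\Pi_\varepsilon(x,\,x-\lambda F_\varepsilon(x))-x$$

converge uniformly to $f$. By Step 1, $-Dg_\varepsilon(x)$ is an average of matrices (2.4) with $A=DF_\varepsilon(x)$. Each has norm at most $K$ and satisfies the estimate of Step 2. Hence (2.2) holds. ∎

**Lemma 2.** *Let $f$ be any field on $\mathbb R^N$, $N\ge2$, that is a uniform limit of smooth fields satisfying (2.2) with fixed $K$ and $\delta>0$. Put $R=K/\delta$. For a solution of $x'=f(x)$ and $0\le s<t$, write $\ell=\|x(t)-x(s)\|$. Then*

$$\int_s^t\|x'(\tau)\|^2d\tau\le4R\,\ell\,(\|x'(s)\|+K\ell), \tag{2.5}$$

$$\operatorname{diam}x([s,t])\le2400R^2\,\ell. \tag{2.6}$$

*Proof.* By Gronwall's inequality both estimates pass to the limit, so we may assume that $f$ is smooth and satisfies (2.2). We may also assume that the trajectory is nonconstant, so $x'$ never vanishes. Recall that $R\ge1/2$.

Let $\Phi_\tau$ be the flow. The area spanned by two solutions of the variational equation has logarithmic derivative equal to the sum in (2.2), taken over their plane. Hence

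$$\|D\Phi_\tau\xi\wedge D\Phi_\tau\zeta\|\le e^{-\delta\tau}\|\xi\wedge\zeta\|,\qquad\tau\ge0. \tag{2.7}$$

*Step 1: circulations are small.* Close the arc $x([s,t])$ by its chord, and call the resulting loop $\Gamma$. On the chord, $\|f\|\le V:=\|x'(s)\|+K\ell$. For a smooth 1-form $\omega$, let $\|d\omega\|$ be the supremum of $|d\omega(\xi_1,\xi_2)|$ over all points and orthonormal pairs, and suppose it is finite. We claim that

$$\Big|\oint_\Gamma\omega\Big|\le\frac{\ell V}{\delta}\,\|d\omega\|. \tag{2.8}$$

Span $\Gamma$ by a cone. By (2.7), the area of its image under $\Phi_\tau$ tends to zero. Stokes' theorem gives $\oint_{\Phi_\tau\Gamma}\omega\to0$.

Next consider the cylinder $(\tau,\sigma)\mapsto\Phi_\tau(\Gamma(\sigma))$, $\tau\ge0$. Since $\partial_\tau\Phi_\tau=D\Phi_\tau f$, its area element is at most $e^{-\delta\tau}\|f(\Gamma(\sigma))\wedge\Gamma'(\sigma)\|$. This vanishes along the arc, where $\Gamma'$ is parallel to $f$. The total area is therefore at most $\ell V/\delta$, and Stokes' theorem on the cylinder proves (2.8).

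Take $\omega=\langle f,dx\rangle$, for which $\|d\omega\|\le2K$. Then

$$\int_s^t\|x'\|^2d\tau\le\ell V+2R\ell V\le4R\ell V.$$

This is (2.5). In particular, the trajectory is injective.

*Step 2: an extremal arc.* For $0\le\tau-s\le1/(4K)$, Gronwall's inequality gives

$$\|x'(\tau)-x'(s)\|\le(e^{1/4}-1)\|x'(s)\|\le0.3\,\|x'(s)\|. \tag{2.9}$$

So the ratio $\operatorname{diam}x([s,t])/\|x(t)-x(s)\|$ is at most $1.3/0.7<2$ when $t-s\le1/(4K)$.

Fix $T>0$ and let $\Lambda$ be the supremum of this ratio over $0\le s<t\le T$. We must show that $\Lambda\le2400R^2$, and may assume $\Lambda\ge8$. By compactness and injectivity, $\Lambda$ is finite and is attained at a pair with $t-s\ge1/(4K)$. Fix this pair.

From (2.9) and (2.5),

$$\frac{\|x'(s)\|^2}{9K}\le4R\ell\,(\|x'(s)\|+K\ell).$$

Hence either $\|x'(s)\|\le K\ell$ or $\|x'(s)\|\le72RK\ell$. In both cases $V\le74RK\ell$, and (2.8) becomes

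$$\Big|\oint_\Gamma\omega\Big|\le74R^2\ell^2\,\|d\omega\|. \tag{2.10}$$

*Step 3: a large circulation.* Let $\rho=\max_{s\le\tau\le t}\|x(\tau)-x(s)\|$, so that $\rho\ge\Lambda\ell/2\ge4\ell$. Around a time where this maximum is attained, take the largest interval $[\tau_1,\tau_2]\subset(s,t)$ on which $\|x(\tau)-x(s)\|\ge\rho/2$. Divide $\Gamma$ into four sides: the chord $\Gamma_0$ and

$$\Gamma_1=x([s,\tau_1]),\qquad\Gamma_2=x([\tau_1,\tau_2]),\qquad\Gamma_3=x([\tau_2,t]).$$

We have $\operatorname{dist}(\Gamma_0,\Gamma_2)\ge\rho/2-\ell\ge\rho/4$. Every subarc of the trajectory from $\Gamma_1$ to $\Gamma_3$ contains $\Gamma_2$, whose diameter is at least $\rho/2$. By the definition of $\Lambda$, it follows that $\operatorname{dist}(\Gamma_1,\Gamma_3)\ge\rho/(2\Lambda)$.

Let $0<p<\rho/4$ and $0<q<\rho/(2\Lambda)$. Mollifying truncated distance functions gives smooth 1-Lipschitz functions $\varphi,\psi$ with

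$$\varphi|_{\Gamma_0}=0,\quad\varphi|_{\Gamma_2}=p,\qquad\psi|_{\Gamma_1}=0,\quad\psi|_{\Gamma_3}=q.$$

The form $\omega=\varphi\,d\psi$ has $\|d\omega\|\le1$. Only $\Gamma_2$ contributes to its circulation, which equals $pq$. Letting $p$ and $q$ increase to their bounds in (2.10), we get

$$\frac{\Lambda\ell^2}{32}\le\frac{\rho^2}{8\Lambda}\le74R^2\ell^2.$$

Thus $\Lambda\le2368R^2$, which proves (2.6). ∎

*Proof of Theorem 3.* If a trajectory does not tend to infinity, then $x(t_j)\to x_*$ along some sequence $t_j\uparrow\infty$. By Lemmas 1 and 2,

$$\operatorname{diam}x([t_i,t_j])\le2400R^2\|x(t_i)-x(t_j)\|\to0\qquad(j>i\to\infty).$$

Hence $x(t)\to x_*$. Then $x'(t)\to f(x_*)$, which forces $f(x_*)=0$. Estimate (2.1) follows from (2.5) and $\|f(x_0)\|\le K\|x_0-x_*\|$.

If some value of $C$ is bounded, then (1.2) gives

$$\|\pi_{C(x)}(x-\lambda F(x))\|\le\alpha\|x\|+\mathrm{const}. \tag{2.11}$$

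For $\alpha<1$ this makes $\langle f(x),x\rangle$ negative for large $\|x\|$, so all trajectories are bounded.

It remains to check the four cases. Case (a) is immediate. Put $\theta=\mu/L$. In (b) and (c),

$$a+\lambda\mu=4\theta^2-\tfrac14(\alpha+2\theta)^2>0.$$

In (b) we also have $\alpha+\lambda\mu<\frac23+\frac29<1$, so $b=\lambda\mu$. In (d), $a=\theta^2-\frac14(\alpha+\theta)^2>0$. ∎

## 3. COUNTEREXAMPLES FOR SETS $C(x)=c(x)+\bar C$

All our counterexamples have the moving-set form treated in [4]. Here $\bar C$ is closed and convex and $c$ is $\alpha$-Lipschitz, which implies (1.2) (see [8]). The field is

$$f(x)=c(x)+\pi_{\bar C}(x-\lambda F(x)-c(x))-x.$$

Where its ingredients are smooth, $-Df$ is the matrix (2.4) with $A=DF$, $B=Dc$ and $P=D\pi_{\bar C}$.

We say that the method *fails* if the problem has exactly one solution and all trajectories are bounded, but for almost every $x_0$ the trajectory has no limit.

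**Lemma 3.** *Let a Lipschitz field on $\mathbb R^N$ vanish at $0$ and be smooth near $0$. If its derivative at $0$ has an eigenvalue with positive real part, then the initial points of the trajectories converging to $0$ form a null set.*

*Proof.* We use the standard argument. By the centre-stable manifold theorem [9], all points whose forward trajectories stay in a sufficiently small neighbourhood of $0$ lie on a $C^1$ submanifold $S$ of dimension less than $N$. The set in question is thus contained in $\bigcup_{j\in\mathbb N}\Phi_{-j}(S)$. Each $\Phi_{-j}$ is Lipschitz, so this union is null. ∎

**Theorem 4.** *In each of the following cases there is a single moving-set problem, with compact $\bar C$, on which (1.4) fails for every $\lambda>0$:*

*(a) $n=2$ and $\alpha>1$;*

*(b) $n\ge4$, $\mu<L$ and $\alpha>\mu/L$.*

*In case (b), $F$ and $c$ can be taken linear.*

*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb D$ be the closed unit disc. Choose a nonreal $\zeta$ with $\operatorname{Re}\zeta>1$ and $|\zeta|\le\alpha$. Put $F(x)=\mu x$, $\bar C=\{0\}$ and $c(x)=\zeta\pi_{\mathbb D}(x)$. Then $f=c-I$ vanishes only at $0$, all trajectories are bounded, and $Df(0)=\zeta-1$. Lemma 3 applies.

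(b) Identify $\mathbb R^4$ with $\mathbb C^2$, and put $\theta=\mu/L$ and $r=\sqrt{1-\theta^2}$. Choose $\zeta=\zeta_1+i\zeta_2$ with

$$\zeta_1>\theta,\qquad|\zeta|<\min\{\alpha,1\},\qquad0<\theta\zeta_2^2<(1-\theta\zeta_1)(\zeta_1-\theta). \tag{3.1}$$

Define

$$F(p,q)=L(\theta p-rq,\;rp+\theta q),\qquad c(p,q)=\big(0,\;\zeta(rp+\theta q)\big),\qquad\bar C=\mathbb D\times\{0\}.$$

Then (1.1) holds and $c$ is $|\zeta|$-Lipschitz. All trajectories are bounded, by (2.11) with $|\zeta|$ in place of $\alpha$.

At a solution, $q=\zeta rp/(1-\theta\zeta)$. The first component of $F$ is then

$$L\,\frac{\theta-\zeta}{1-\theta\zeta}\,p, \tag{3.2}$$

and the variational inequality on $\mathbb D$ requires it to be a real multiple of $p$. The fraction is nonreal, because $\zeta$ is nonreal and $\theta<1$. So $0$ is the only solution.

Near $0$ we have $f(x)=-Mx$, where

$$M=\begin{pmatrix}\lambda\mu&-\lambda Lr\\-\zeta r&1-\theta\zeta\end{pmatrix},\qquad\det M=\lambda L(\theta-\zeta).$$

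By (3.1), for every $\lambda>0$,

$$\operatorname{Re}\big(\operatorname{tr}M\cdot\overline{\det M}\big)=\lambda L\big[(\lambda\mu+1-\theta\zeta_1)(\theta-\zeta_1)+\theta\zeta_2^2\big]<0.$$

The reciprocals of the eigenvalues of $M$ sum to $\operatorname{tr}M/\det M$. Hence one eigenvalue has negative real part, and Lemma 3 applies.

For $n>4$, add coordinates in which $F_i=\mu x_i$ and in which $c$ and $\bar C$ vanish. ∎

If we take $p,q$ real and $\zeta=\alpha\in(\theta,1)$ in this construction, we obtain a planar problem. By (3.2) it has three solutions, with $p=0,\pm1$. Theorem 3(a) therefore covers problems where the distance to one fixed solution cannot serve as a strict Lyapunov function.

**Theorem 5.** *(a) Let $n\ge3$, $L\ge3\mu$ and $0<\varepsilon<3$. There is a moving-set problem with one linear constraint and*

$$\alpha=\frac{(2+\varepsilon)\mu}{\sqrt{L^2-5\mu^2}}$$

*on which (1.4) fails for all $0<\lambda<\varepsilon/(5\mu)$.*

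*(b) Let $n=3$ and $L\ge4\mu$. There is a moving-set problem with compact $\bar C$ and $\alpha\le8\mu/L$ on which (1.4) fails for all $\lambda>0$.*

*Proof.* Put $\nu=\lambda\mu$, and let $\chi$ be the projection of $\mathbb R$ onto $[-\eta,\eta]$, where $\eta>0$. We use two elementary facts. First, $\|\mu I+S\|^2=\mu^2+\|S\|^2$ for skew-symmetric $S$. Second, a real monic polynomial with a negative coefficient has a root with positive real part.

(a) It suffices to treat $n=3$, since unconstrained coordinates with $F_i=\mu x_i$ can be added. With $m=\sqrt{L^2-5\mu^2}$, let

$$F(x)=\begin{pmatrix}\mu&-2\mu&-m\\2\mu&\mu&0\\m&0&\mu\end{pmatrix}x,\qquad c(x)=\chi(\alpha x_1)e_3,\qquad\bar C=\{y:y_3=0\}.$$

Then (1.1) holds. At a solution, $F_1=F_2=0$ and $x_3=\chi(\alpha x_1)$. Hence $x_2=-2x_1$ and $5\mu x_1=m\chi(\alpha x_1)$. Since $m\alpha<5\mu$, the only solution is $0$.

Along any trajectory $x_3$ is bounded, and $(x_1,x_2)$ solves a stable linear system with input $x_3$. So all trajectories are bounded.

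The characteristic polynomial of $Df(0)$ is

$$(z+1)\big((z+\nu)^2+4\nu^2\big)-(2+\varepsilon)\nu(z+\nu).$$

Its coefficient of $z$ is $\nu(5\nu-\varepsilon)<0$, and Lemma 3 applies.

(b) With $m=\sqrt{L^2-2\mu^2}$, let

$$F(x)=\begin{pmatrix}\mu&-\mu&-m\\\mu&\mu&0\\m&0&\mu\end{pmatrix}x+\mu e_3,\qquad\bar C=\{y:|y_1|\le1,\ y_2^2+(y_3-1)^2\le1\},$$

$$c(x)=\chi(k(x))\,e_3,\qquad k(x)=\frac{\mu}{m}(4x_1+6x_2).$$

Again (1.1) holds. The Lipschitz constant of $c$ is $\sqrt{52}\,\mu/m\le8\mu/L$. The origin is a solution, and all trajectories are bounded because $c$ and $\bar C$ are bounded.

The map $\pi_{\bar C}$ is smooth near $-\lambda F(0)=-\nu e_3$, and its derivative at that point is $P=\operatorname{diag}(1,\frac1{1+\nu},0)$. With $h=\nu/(1+\nu)$, formula (2.4) gives

$$-Df(0)=\begin{pmatrix}\nu&-\nu&-\lambda m\\h&2h&0\\-4\mu/m&-6\mu/m&1\end{pmatrix}. \tag{3.3}$$

The characteristic polynomial of $Df(0)$ is

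$$(z+1)\big((z+\nu)(z+2h)+\nu h\big)-\nu(4z+2h).$$

Its coefficient of $z$ is $3\nu(h-1)+2h=-h$, which is negative for every $\lambda>0$.

It remains to choose $\eta$ so that the solution is unique. Let $X(t)$ be the unique solution of the ordinary variational inequality for $F$ on $\bar C+te_3$. It does not depend on $\lambda$, and it is characterized by

$$X=te_3+\pi_{\bar C}(X-\lambda F(X)-te_3).$$

At $(X,t)=(0,0)$, the Jacobian of this equation in $X$ is the matrix (3.3) with its last row replaced by $(0,0,1)$. Its determinant is $3\nu h\ne0$. The implicit function theorem gives

$$X'(0)=\Big(\frac{2m}{3\mu},\,-\frac{m}{3\mu},\,1\Big),\qquad k(X'(0))=\frac23.$$

Choose $\eta$ so that $|k(X(t))|\le\frac34|t|$ for $|t|\le\eta$. Every solution of (1.3) equals $X(t)$ for some $t$ with $t=\chi(k(X(t)))$. This forces $|t|\le\eta$, and then $t=0$. Lemma 3 completes the proof. ∎

Every step admitted in [4] is at most $2/L$. Such steps lie in the range of Theorem 5(a) once $L/\mu>10/\varepsilon$. Thus, for steps of size $O(1/L)$, no larger absolute constant can replace 2 in the bound on $\alpha$ in Theorem 3(b) and (c). If arbitrary constant steps are allowed, the best constant in dimension three lies between 2 and 8 for $L\ge4\mu$. We have not determined it.

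## 4. THE SECOND-ORDER METHOD

We now turn to the second-order method of [4] with constant parameters,

$$\beta x''+x'+x=\pi_{C(x)}(x-\lambda F(x)),\qquad\beta>0. \tag{4.1}$$

In the variables $y=x+\beta x'$ and $v=\beta x'$ it becomes

$$y'=f(y-v),\qquad v'=f(y-v)-v/\beta. \tag{4.2}$$

Suppose that $\delta>0$ and $\beta\le\delta/(12K^2)$. Since $\delta\le2K$, we have $1/\beta\ge4K^2/\delta+4K$.

Replace $f$ in (4.2) by a smooth field $g$ from Lemma 1, and put $G=Dg(y-v)$. The quadratic form of the Jacobian of the resulting system is

$$\begin{aligned}\langle G(\xi-\zeta),\xi+\zeta\rangle-\frac{\|\zeta\|^2}{\beta}&\le\langle G\xi,\xi\rangle+2K\|\xi\|\|\zeta\|+\Big(K-\frac1\beta\Big)\|\zeta\|^2\\&\le\langle G\xi,\xi\rangle+\frac\delta4\|\xi\|^2-3K\|\zeta\|^2.\end{aligned}$$

The two largest eigenvalues of the last form belong to its $\xi$-block, and by (2.2) their sum is at most $-\delta/2$. So Lemma 2 applies to (4.2), with rate $\delta/2$ and a larger Lipschitz constant.

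If $x$ is bounded, the second equation in (4.2) shows that $v$ is bounded. As in the proof of Theorem 3, $(y,v)$ then converges to an equilibrium. Every equilibrium has the form $(x_*,0)$ with $f(x_*)=0$.

Our bound on $\beta$ also gives $\beta\le1/6$. The impulse response of $\beta x''+x'+x$ is therefore nonnegative, with integral one. When (2.11) holds, variation of constants yields

$$\sup_{[0,T]}\|x\|\le\mathrm{const}+\alpha\sup_{[0,T]}\|x\|,$$

with a constant independent of $T$. For $\alpha<1$ the trajectory is thus bounded.

Finally, take any example from Section 3 and any $\beta>0$. Let $\sigma$ be an eigenvalue of $Df(0)$ with $\operatorname{Re}\sigma>0$. The linearization of (4.2) at the origin has the eigenvalue

$$\frac{-1+\sqrt{1+4\beta\sigma}}{2\beta}.$$

Its real part is positive, because $\operatorname{Re}\sqrt w\ge\sqrt{\operatorname{Re}w}$ when $\operatorname{Re}w>0$.

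If $x(t)$ has a limit $\bar x$, then (4.2) gives $x'(t)\to f(\bar x)$. So $f(\bar x)=0$, and by uniqueness of the solution $(y,v)\to0$. By Lemma 3 this happens only for a null set of initial data. We summarize these conclusions.

**Theorem 6.** *(a) Assume (1.1), (1.2), $\delta>0$ and $0<\beta\le\delta/(12K^2)$. Then every bounded trajectory of (4.1) converges to a solution of (1.3). If, in addition, $\alpha<1$ and some value of $C$ is bounded, then every trajectory converges.*

*(b) For the problems and steps of Theorems 4 and 5, and for every $\beta>0$, the trajectory of (4.1) has no limit for almost every initial pair $(x(0),x'(0))$.*
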